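\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[toc,page,titletoc]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title{The smallest measurable change of entropy\\ in a nearly random time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy tests of market efficiency compare windows of a time series whose entropy is close to its maximum. We determine how precise such a comparison can be at each distance from the maximum. Consider a rapidly mixing Markov source of order $k-1$ on a fixed alphabet, with $M$ possible blocks of length $k$, whose entropy per symbol is $D$ below the maximum. We construct one estimator, using no knowledge of $D$, whose error on $n\ge M/k$ symbols is at most a constant times
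\[
\frac{\sqrt M}{n}+\sqrt{\frac{kD}{n}}+\frac Mn\min\Big\{D,\frac1k\Big\}.
\]
We prove matching lower bounds, with no logarithmic gap, at all levels $D\ge M^{-3/4}$. This gives a test of equal entropies that is valid uniformly up to the maximum, and the order of the shortest window that resolves a given change. The answer has a plateau. For all $D$ between $M^{-1/2}$ and $1/k$, measuring $D$ to a small fixed relative accuracy takes of order $M$ symbols. Thus the logarithmic saving known for independent observations is lost for nearly random sources with memory.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords}} Entropy rate, local minimax estimation, hypothesis testing for market efficiency, window length}

\section{Introduction}
The distance of Shannon entropy from its maximum measures the predictability of a symbolic time series. For discretized price returns it is read as a degree of market inefficiency. This distance is usually small, and one wants to know whether it has changed between two periods.

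Shternshis and Mazzarisi \cite{SM} split this question into two problems: finding the error of an entropy estimate, and choosing the length of the window. They model the counts of the $M$ blocks as multinomial and expand the variance of the empirical entropy beyond Basharin's term \cite{Basharin}, which vanishes at the maximum. Their test is meant to compare any two entropy values. Its critical value is simulated under the uniform source, and its windows have length at least of order $M\ln M$, so that all blocks can be expected to appear.

The goal of this paper is to solve both problems, up to constant factors, over all estimators and for dependent data. The first problem becomes \textit{to find the least possible error at a given distance from the maximum}. The second becomes \textit{to find the shortest window that resolves a given change at that distance}.

For independent draws from $M$ values, the two extreme cases are well understood. A fixed departure from uniformity is detected with about $\sqrt M$ draws \cite{Paninski}. An arbitrary entropy is estimated with about $M/\ln M$ draws \cite{VV,WY,JVHW}. Han, Jiao and Weissman \cite{HJW} localize the latter result to small entropies, the end of the range opposite to ours. Canonne et al.\ \cite{CJKL} interpolate between testing and estimation for the total variation distance. Entropy equivalence testing \cite{CPSY} also compares two entropies, but under its null hypothesis the two distributions coincide.

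For dependent data, Kamath and Verd\'u \cite{KV} analyze the empirical entropy rate and show that a mixing assumption is needed. The closest work is that of Han et al.\ \cite{Han}. They obtain the worst-case error $S^2/(n\ln S)$ for reversible chains on $S$ states, under conditions on the relaxation time. The chain of blocks of a time series has few transitions per state and is generally not reversible, and a worst-case error does not show the effect of being near the maximum. Recent papers treat the learning of all transitions of a binary source \cite{Skorski} and the concentration of empirical entropy under unbounded memory \cite{SF}.

\subsubsection*{The case of a nearly efficient market}
Let $D$ be the deficit of entropy per symbol. For $D\ge1/k$, our rate contains the term $M/(n\ln M)$ that one would guess by counting parameters. The main point of the paper is the range $D<1/k$, where the guess from independent data is wrong. In the multinomial model, a deficit $D\ge M^{-1/3}$ is measured to a fixed relative accuracy with $O(M/\ln M)$ draws (Remark~\ref{rem:iid}). A source with memory requires of order $M$ symbols.

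The reason is that a word stays in the memory for many steps. Making one word of probability $D$ rare costs about $D$ in entropy per symbol, but it makes a fraction $kD$ of the blocks rare. We show that a fixed amount of predictability per step can be hidden while the source passes through these blocks.

Our lower bound uses moment matching, as in \cite{WY,JVHW,Han}. The difficulty is that a large hidden parameter sends additional observations to its neighbours and reveals them. We overcome it with priors built on a hierarchy of scales. Our estimator starts from harmonic numbers, as in \cite{Grassberger,Mesner}, and reduces the bias with an entire function, in the spirit of \cite{HOSW}. Its new features are a martingale form and a strength of correction chosen from the suffixes of each block.

\subsubsection*{Structure of the paper}
Section~\ref{sec:method} presents the estimator, its optimality, the test and the window length. Section~\ref{sec:end} concludes. Appendix~\ref{app:props} lists and proves auxiliary propositions. Appendices~\ref{app:upper}, \ref{app:lower} and \ref{app:test} prove the theorems.

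\section{Methodology}\label{sec:method}
\subsection{Shannon entropy}
Let $A=\{0,\dots,a-1\}$ with $a\ge2$, and let $M=a^k$. A \emph{context} is a word $v\in A^{k-1}$. For a stationary Markov source $(X_t)$ of order $k-1$, let $V_t$ be the context ending at time $t$. We write $\pi(u)$ for the stationary probability of a word $u$, and $P_v$ for the law of the symbol following $v$.

\begin{definition}
Let $H_j$ be the entropy of $j$ consecutive symbols. The process entropy is $h=\lim H_j/j=H_k-H_{k-1}$. The deficit is
\[
D=\ln a-h=\sum_v\pi(v)D_v,\qquad D_v=\sum_{b\in A}P_v(b)\ln\big(aP_v(b)\big),
\]
where we set $D_v=0$ if $\pi(v)=0$.
\end{definition}

\begin{definition}
Fix an integer $K$. The class $\cM$ consists of the stationary sources of order $k-1$ for which the laws of $V_{Kk}$, started from any two contexts of positive probability, are within $1/2$ in total variation. The class $\cM(\Delta)$ consists of those with $D\le\Delta$.
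\end{definition}

Even independent symbols need about $k$ steps to renew a context, so this is the natural time scale. No lower bound on the transition probabilities is assumed. Throughout, $a$ and $K\ge K_0(a)$ are fixed and $k\ge k_0(a,K)$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $a$ and $K$. We put
\begin{equation}\label{eq:rho}
\rho(n,D)=\frac{\sqrt M}{n}+\sqrt{\frac{kD}{n}}+\frac Mn\min\Big\{D,\frac1k\Big\}.
\end{equation}

\subsection{The estimator and its error}\label{sec:est}
Write $(\sin\sqrt y/\sqrt y)^4=\sum_{j\ge0}\kappa_jy^j$. For $L\ge1$, define the corrected harmonic numbers
\[
\Gamma_L(N)=\sum_{j=1}^N\frac{1-j!\,\kappa_jL^j}{j}.
\]
Suppose that we have a sample of symbols with counts $(N_c)_{c\in A}$. Given $b\in A$ and $t\in[0,1]$, retain each observed symbol $c$ independently with probability $(1-t)/a+t\,1\{c=b\}$. Let $Z_{b,t}$ be the number retained. The \emph{scores of strength $L$} are
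\begin{equation}\label{eq:score}
\psi_b=\Psi_b-\frac1a\sum_c\Psi_c,\qquad
\Psi_b=\int_0^1E\big[\Gamma_L(Z_{b,t})\mid (N_c)\big]\,dt .
\end{equation}

Put $\ell=Kk\lceil5\log_2n\rceil$, $n_0=n/20$, $j_0=\lceil\log_ak\rceil$ and $L_*=c_0a^{j_0}$, where $c_0$ is a small constant. Split the window into four parts of at least $n/5$ transitions, separated by gaps of length $\ell$. Cut each of the first two parts into \emph{segments} of $\ell$ transitions, again with gaps of length $\ell$. In each of these two parts keep an independent Poisson$(n_0/\ell)$ number of segments.

\begin{enumerate}
\item For a word $u$, let $q(u)$ be the number of transitions in the kept segments of part~1 whose context ends with $u$, divided by $n_0$. Let $v^{(j)}$ be $v$ without its $j$ oldest symbols. Call $j\in\{0,\dots,j_0\}$ \emph{flagged for $v$} if $a^{k-1-j}q(v^{(j)})\le1/4$. Let $L_v$ be the maximum of $1$ and the numbers $c_0a^j$ with $j$ flagged. If $n<M$, put $L_v=1$ instead.
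\item Form a sample for every context $v$. If $q(v)<1/(2\ell)$, take the symbol after the first visit to $v$ in each kept segment of part~2 that visits $v$. Otherwise call $v$ \emph{frequent}, and take the symbols after the first Poisson$(n_0q(v))$ visits to $v$ in part~3.
\item Compute the scores $\psi_{v,b}$ from these samples, and average $\psi_{V_t,X_{t+1}}$ over part~4. Call the result $\hat D'$ when the strengths are $L_v$, and $\hat D''$ when all strengths are $L_*$.
\end{enumerate}
The estimator is
\[
\hat D=\max\Big\{\hat D',\ \hat D''-\frac M{nk}\Big\},\quad\text{clipped to }[0,\ln a].
\]
If a Poisson number exceeds the data available, we put $\hat D=0$.

\begin{theorem}[Error of the estimator]\label{thm:upper}
For every $n\ge M/k$ and every source in $\cM$,
\[
E|\hat D-D|\le C\rho(n,D).
\]
\end{theorem}

\begin{theorem}[Least possible error]\label{thm:lower}
There is a constant $c_*>0$ with the following property. Let $M^{-3/4}\le\Delta\le\ln a$ and $n\ge1$. For every estimator $\tilde D$ based on $n$ symbols, possibly randomized, some source in $\cM(\Delta)$ satisfies
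\[
P\big(|\tilde D-D|\ge c_*\min\{\Delta,\rho(n,\Delta)\}\big)\ge c_*.
\]
Consequently,
\[
\inf_{\tilde D}\ \sup_{\cM(\Delta)}E|\tilde D-D|\asymp\min\{\Delta,\rho(n,\Delta)\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and \ref{app:lower}. The first two terms of \eqref{eq:rho} correspond to the terms of order $n^{-2}$ and $n^{-1}$ in the variance expansion of \cite{SM}. The third is a bias that no estimator can remove.

\begin{remark}\label{rem:iid}
For $n\ge M/k$ independent draws from a law on $M$ values with entropy $\ln M-D$, some estimator has mean absolute error
\[
O\Big(\frac{MD}{nk}+\sqrt{\frac{kD}{n}}+\frac{M^{0.55}}{n}\Big).
\]
For $D\le1/k$, the bias term is smaller than that of \eqref{eq:rho} by a factor $k$. The proof is at the end of Appendix~\ref{app:upper}.
\end{remark}

\subsection{Hypothesis testing}
Take two windows of length $n$ from sources in $\cM$, with deficits $D_1,D_2$ and estimates $\hat D_1,\hat D_2$. The null hypothesis is $D_1=D_2$, and it allows the two sources to differ. Define
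\[
z=\frac{\hat D_2-\hat D_1}{\rho(n,\max\{\hat D_1,\hat D_2\})}.
\]

\begin{theorem}[Test of equal entropies]\label{thm:test}
For each $\alpha\in(0,1)$ there are constants $C_\alpha,C'_\alpha$, depending also on $a$ and $K$, such that the following holds for $n\ge C_\alpha M$. The test that rejects when $|z|>C_\alpha$ has size at most $\alpha$. Its power is at least $1-\alpha$ whenever $|D_1-D_2|\ge C'_\alpha\,\rho(n,\max\{D_1,D_2\})$.
\end{theorem}

The two windows need not be independent of each other.

\subsection{Determining bandwidth}
Say that a test \emph{resolves $\varepsilon$ at level $\Delta$} if, for independent windows from any two sources in $\cM(\Delta)$, it accepts when $|D_1-D_2|\le\varepsilon$ and rejects when $|D_1-D_2|\ge2\varepsilon$, each with probability at least $2/3$. Let $n^*(\Delta,\varepsilon)$ be the shortest window for which such a test exists.

\begin{theorem}[Shortest window]\label{thm:window}
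For $M^{-3/4}\le\Delta\le\ln a$ and $0<\varepsilon\le c\Delta$,
\begin{equation}\label{eq:window}
n^*(\Delta,\varepsilon)\asymp\frac{\sqrt M}{\varepsilon}+\frac{k\Delta}{\varepsilon^2}+\frac M\varepsilon\min\Big\{\Delta,\frac1k\Big\}.
\end{equation}
\end{theorem}

Theorems~\ref{thm:test} and \ref{thm:window} are proved in Appendix~\ref{app:test}. Table~\ref{tab} shows the three regimes.

\begin{table}[ht]
\centering
\caption{The shortest window when $\varepsilon$ is a small fixed fraction of $\Delta$.}\label{tab}
\begin{tabular}{|l|l|}
\hline
Level of the deficit & Order of $n^*$\\ \hline
$M^{-3/4}\le\Delta\le M^{-1/2}$ & $\sqrt M/\Delta$\\ \hline
$M^{-1/2}\le\Delta\le1/k$ & $M$\\ \hline
$1/k\le\Delta\le\ln a$ & $M/(k\Delta)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and discussion}\label{sec:end}
We have found the precision with which the entropy of a finite-memory source can be measured, as a function of its distance from the maximum. One estimator adapts to this distance. Over a wide range of small deficits, a window proportional to the number of blocks is necessary and sufficient for a fixed relative accuracy. In that range the length $M\ln M$ is more than is needed, and the length $M/\ln M$ is not enough.

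The results concern orders of magnitude for large $k$. The constants are far from optimized, and we do not propose numerical critical values for short blocks. The lower bound of Theorem~\ref{thm:window} applies to tests that tolerate a difference $\varepsilon$. We have not proved its third term for tests that must accept only under exact equality. We have also not determined the dependence on slower mixing.

\begin{appendices}
\section{List of propositions}\label{app:props}
Propositions~\ref{p:rare}--\ref{p:score} serve for Theorem~\ref{thm:upper}, and Propositions~\ref{p:sigma}--\ref{p:priors} for Theorem~\ref{thm:lower}. Put $\phi(y)=y\ln y-y+1\ge0$. The definition of $\cM$ implies
\begin{equation}\label{eq:mix}
|P(V_t\in B\mid V_0=v)-\pi(B)|\le2^{-\lfloor t/(Kk)\rfloor}
\end{equation}
for every set $B$ of contexts and every $v$ of positive probability.

\begin{proposition}\label{p:rare}
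Let $r_j(v)=a^{k-1-j}\pi(v^{(j)})$. Then
\begin{gather*}
\#\{v:r_j(v)<1/2\}\le CkDM,\qquad \sum_vD_v\le CM\min\{1,kD\},\\
\#\{v:r_0(v)<1/16,\ r_j(v)>1/8\}\le CjDM.
\end{gather*}
\end{proposition}
Proof: Let $B_i=i\ln a-H_i$. Since $H_i-H_{i-1}\ge h$, the increments of $B_i$ are at most $D$. Hence
\begin{gather*}
a^{1-k}\sum_v\phi(r_j(v))=B_{k-1-j}\le kD,\\
a^{1-k}\sum_vr_j(v)\,\phi\Big(\frac{r_0(v)}{r_j(v)}\Big)=B_{k-1}-B_{k-1-j}\le jD.
\end{gather*}
These give the two counts. Contexts with $r_0\ge1/2$ contribute at most $CDM$ to $\sum_vD_v$, and every $D_v$ is at most $\ln a$. This gives the bound on the sum. \hfill$\square$

\medskip
Call a word \emph{regular} if it has no period at most $k/4$. There are at most $2M^{1/4}$ irregular words of any given length between $k/2$ and $k-1$.

\begin{proposition}\label{p:visits}
Let $u$ have length between $k/2$ and $k-1$, and let $Y$ count the contexts ending with $u$ in a stationary segment. Then $EY=\ell\pi(u)$. If $u$ is regular, then $EY^2\le C\ell\pi(u)(1+\ell\pi(u))$. For any $u$, this holds with $Ck$ in place of $C$.
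\end{proposition}
Proof: By \eqref{eq:mix}, the expected number of occurrences in $\ell$ steps from any start is at most $Ck+\ell\pi(u)$. A regular word occurs at most once in any $\lfloor k/4\rfloor$ consecutive steps. Applying \eqref{eq:mix} to the event of an occurrence in each such stretch improves the bound to $C+2\ell\pi(u)$. Now expand $Y^2$ and use the Markov property at the earlier occurrence of each pair. \hfill$\square$

\begin{proposition}\label{p:score}
Let $P$ be a law on $A$ and $D_P=\sum_bP(b)\ln(aP(b))$. Let the $N_b$ be independent Poisson variables with means $\mu P(b)$, where $\mu>0$. Let $\psi$ be the vector of scores of strength $L$, and put $f=\sum_bP(b)\psi_b$. For a constant $C_0$:
\begin{enumerate}
\item[(i)] $0\le D_P-Ef\le D_P\min\{1,C/(\mu L)\}$.
\item[(ii)] $f^2\le CD_P|\psi|^2$ and $E|\psi|^2\le CD_P+C_0^L/\mu$.
\item[(iii)] $f-Ef=\sum_b\gamma_bN_b+\mathcal R$, where $\sum_b\gamma_bP(b)=0$,
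\[
\Var\Big(\sum_b\gamma_bN_b\Big)\le \frac{CD_P}\mu,\qquad E\mathcal R^2\le\frac{C_0^LD_P\ln^2(2+\mu)}{\mu^2}.
\]
\end{enumerate}
\end{proposition}
Proof: Let $Z$ be Poisson$(y)$, let $F(y)=E\Gamma_L(Z)$, and let $\nabla$ be the forward difference. Since $F'(y)=E\nabla\Gamma_L(Z)$, summing the series gives
\[
F'(y)=\frac{1-\Omega(y)}y,\qquad \Omega(y)=e^{-y}\Big(\frac{\sin\sqrt{Ly}}{\sqrt{Ly}}\Big)^4 .
\]
Here $0\le\Omega(y)\le\min\{1,(Ly)^{-2}\}$, so $\int_0^\infty\Omega\le2/L$. For $y_0>0$ and $y_1\ge0$,
\begin{equation}\label{eq:bias}
0\le\int_{y_0}^{y_1}(y_1-y)\frac{\Omega(y)}y\,dy\le\phi(y_1/y_0)\min\{y_0,C/L\}.
\end{equation}
Indeed, replacing $\Omega$ by $1$ gives exactly $y_0\phi(y_1/y_0)$. If $|y_1/y_0-1|\le1/2$, use $\Omega(y)\le2/(Ly_0)$ on the range of integration. Otherwise use $|y_1-y|/y\le\max\{1,y_1/y_0\}\le C\phi(y_1/y_0)$.

Put $\mu_b=\mu P(b)$ and $\bar\mu=\mu/a$. Then $Z_{b,t}$ is Poisson with mean $y_t=(1-t)\bar\mu+t\mu_b$. Since $f=\sum_b(P(b)-1/a)\Psi_b$ and $\sum_b(\mu_b-\bar\mu)=0$,
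\[
Ef=\frac1\mu\sum_b\int_{\bar\mu}^{\mu_b}F(y)\,dy=\frac1\mu\sum_b\int_{\bar\mu}^{\mu_b}(\mu_b-y)F'(y)\,dy.
\]
As $\sum_b\phi(\mu_b/\bar\mu)=aD_P$, inequality \eqref{eq:bias} gives (i). The first bound of (ii) follows from $\sum_b\psi_b=0$ and Pinsker's inequality. Also $0\le F'(y)\le1/y$ gives
\[
|E\Psi_b-F(\bar\mu)|\le\int_0^1|\ln(y_t/\bar\mu)|\,dt\le C|aP(b)-1|,
\]
so $|E\psi|^2\le CD_P$.

The function $(\sin z/z)^4$ is the characteristic function of a variable bounded by $4$. Hence $|\kappa_j|\le16^j/(2j)!$ and $j!|\kappa_j|L^j\le(16L)^j/j!$. It follows that $|\nabla^i\Gamma_L(N)|\le C^L/(N+1)^i$ for $i=1,2$. Write
\[
\Gamma_L(Z)=F(y)+F'(y)(Z-y)+\mathcal R_y.
\]
The orthogonal expansion in Charlier polynomials gives
\begin{equation}\label{eq:charlier}
E\mathcal R_y^2=\sum_{j\ge2}\frac{y^jF^{(j)}(y)^2}{j!}\le\frac{y^2}2E\big(\nabla^2\Gamma_L(Z)\big)^2\le C^L\min\{1,y^{-2}\}.
\end{equation}
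Take $Z=Z_{b,t}$, condition on the counts and integrate over $t$. Because $y_t\ge(1-t)\mu/a$, the remainder has $L^2$ norm at most
\begin{equation}\label{eq:rem}
C^L\min\{\mu^{-1/2},\ \mu^{-1}\ln(2+\mu)\}.
\end{equation}
Let $\theta_c$ be the retention probabilities and $N=\sum_cN_c$. The conditional mean of $Z_{b,t}-y_t$ is the orthogonal sum
\[
\sum_c(\theta_c-y_t/\mu)N_c+(y_t/\mu)(N-\mu).
\]
The coefficients of the first term are centred under $P$. After multiplication by $F'(y_t)$ and integration, its norm is at most $\int_0^1 y_t^{-1/2}dt\le C\mu^{-1/2}$. The second term contributes $(N/\mu-1)(1-\int_0^1\Omega(y_t)dt)$. The part $N/\mu-1$ does not depend on $b$ and cancels in \eqref{eq:score}. The rest satisfies \eqref{eq:rem}. This proves (ii). Multiplying by $P(b)-1/a$ and summing over $b$ proves (iii). \hfill$\square$

\medskip
The next construction uses a product of kernels, following the classical idea of Ingham \cite{Ingham}.

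\begin{proposition}\label{p:sigma}
For every integer $p\ge8$ there is a signed measure $\sigma$ on $\{1+j^2:0\le j\le p\}$ that annihilates the polynomials of degree at most $p/2$ and satisfies
\[
\int x\ln x\,d\sigma\ge c,\qquad\int\exp(x^{1/5})\,d|\sigma|\le C.
\]
\end{proposition}
Proof: The relation $F_q(p^2\sin^2\theta)=(\sin q\theta/(q\sin\theta))^2$ defines a polynomial $F_q$ of degree $q-1$ with positive zeros and $F_q(0)=1$. Let $Q(t)=\prod_{l\ge1}F_{\lceil p/(8l^2)\rceil}(-t)$. Then $\deg Q<p/4$, and $Q\ge1$ on $[0,\infty)$. At $t=-j^2$ with $1\le j\le p$, the $l$-th factor is at most $\min\{1,(8l^2/j)^2\}$. Thus $|Q(-j^2)|\le4^{-\lfloor\sqrt j/4\rfloor}$.

Give the point $1+j^2$ the mass equal to the residue at $-j^2$ of
\[
G(t)=\frac{Q(t)}{t\prod_{i=1}^p(1+t/i^2)}.
\]
The residue at $0$ is $1$. For $j\ge1$, the product $\prod_{i\le p,\,i\ne j}|1-j^2/i^2|$ is at least the infinite product, which is $1/2$. So the mass has modulus at most $2|Q(-j^2)|$, which gives the exponential moment. We have $\int(x+t)^{-1}d\sigma=G(t+1)=O(t^{-1-3p/4})$ as $t\to\infty$, so the stated moments vanish. Finally, $x\ln x=\int_0^\infty\big(\frac x{1+t}-1+\frac t{x+t}\big)dt$ gives
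\[
\int x\ln x\,d\sigma=\int_0^\infty tG(t+1)\,dt\ge\int_0^\infty\frac t{t+1}e^{-(t+1)\pi^2/6}dt>0.
\]
\hfill$\square$

\subsubsection*{A layered network}
From now on $\sigma$ has $p=\lceil50\ln M\rceil$. Let $k/6\le R\le k$ and $J=2\lfloor R/6\rfloor$. Let $\nu$ be a law on $A^R$ such that
\begin{equation}\label{eq:nu}
\text{every suffix of length $i$ has probability $0$ or probability $\asymp a^{-i}$.}
\end{equation}
Under the \emph{base law}, $u\sim\nu$ and $b$ is independent of $u$ and uniform on $A^J$. The pair $(u,b)$ is a path through the \emph{sites}
\[
e_t=(t;\ u_t\dots u_R;\ b_1\dots b_t),\qquad t=1,\dots,J.
\]
We call $t$ the layer and keep only sites of positive probability. Each has probability $\asymp a^{-R}$. Under the base law, $(e_t)$ is a Markov chain. For positive weights $x=(x_e)$, put
\[
W(u,b)=\prod_tx_{e_t},\qquad Z(u)=a^{-J}\sum_bW(u,b),\qquad Q_x(u,b)=\frac{\nu(u)W(u,b)}{a^JZ(u)}.
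\]
Let $\mathcal D(x)=J\ln a-H(b\mid u)$, where the conditional entropy is taken under $Q_x$.

Let $m_1$ be a large constant and $m_{i+1}=m_i^4$. An \emph{interval of level} $1$ consists of $m_1$ consecutive layers. An interval of level $i+1$ consists of a margin of $m_i^2$ layers, then $m_i^3-2m_i$ intervals of level $i$, then another such margin. Its length is $m_{i+1}$. Let $I$ be the last level with $m_I\le\sqrt J$, so that $m_I>J^{1/8}$. Place $\lfloor J/(2m_I)\rfloor$ disjoint intervals of level $I$ in the last $J/2$ layers. Sites in intervals of level $1$ are \emph{active}. There are $\asymp ka^R$ of them. All other sites always have weight $1$.

A \emph{cell} of the interval $[t_1,t_2]$ is the set of its sites with given $u_{t_2}\dots u_R$ and $b_1\dots b_{t_1}$. A path meets exactly one cell of each interval. Cells are nested, so we speak of children and siblings. A cell of length $m$ has at most $a^m$ sites per layer and is crossed by at most $a^{2m}$ pieces of path. We write $\|x\|$ for the largest weight and $\|\cdot\|_1$ for the total variation norm. We need three notions for a cell $\cC$ of level $i$.
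\begin{itemize}
\item Weights on $\cC$ are \emph{light} if $\|x\|\le m_i^{50}$ and the following holds for each site in the first or last layer of $\cC$. Given that the path visits this site, the base expectation of the product of its weights in $\cC$ is within $m_i^{-10}$ of $1$.
\item A measure on weights is \emph{balanced} if $\prod_{e\in F}(x_e-1)$ has integral zero for every nonempty set $F\subset\cC$ lying on one path.
\item A \emph{move} at an active site $e\in\cC$ is a signed measure under which $x_e$ has distribution $\sigma$ and the other weights are fixed. These must equal $1$ on the rest of the level-$1$ cell of $e$. They must be light on every sibling of every cell of level less than $i$ that contains $e$.
\end{itemize}
All measures below have finite support, and all weights in these supports are at least $1/2$.

\begin{proposition}\label{p:cells}
There is a constant $\beta>0$ such that every cell $\cC$ of level $i$ carries an identity
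\[
S=\Lambda^1-\Lambda^0+\mathcal E
\]
with the following properties. The measure $S$ is a nonnegative combination of moves, with total coefficient in $[\beta/2,\beta]$ at each active site. The $\Lambda^\iota$, $\iota=0,1$, are balanced probability measures on light weights. The error satisfies
\[
\|\mathcal E\|_1\le\exp(-m_i^9),\qquad\int_{\|x\|>m_i^{50}}\exp(\|x\|^{1/5})\,d|\mathcal E|\le|\cC|.
\]
\end{proposition}
Proof: At level $1$, let both $\Lambda^\iota$ be the point mass at $x\equiv1$. Let $S=\mathcal E$ be $\beta$ times the sum of the moves at all sites. By Proposition~\ref{p:sigma}, the bounds hold for small $\beta$.

Let $\cC$ have level $i+1$, and put $m=m_{i+1}$ and $T=m^{50}$. Number its children by $j$. Write $\Lambda^1_{<j}$ and $\Lambda^0_{>j}$ for the products over the earlier and the later children. Let $\mathcal E_j=\mathcal E_j^1-\mathcal E_j^0$ be the Jordan decomposition. Telescoping gives
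\begin{gather}
S':=\sum_j\Lambda^1_{<j}\otimes S_j\otimes\Lambda^0_{>j}=\tilde U^1-\tilde U^0,\label{eq:tel}\\
\tilde U^\iota=\bigotimes_j\Lambda_j^\iota+\sum_j\Lambda^1_{<j}\otimes\mathcal E_j^\iota\otimes\Lambda^0_{>j}.\notag
\end{gather}
The measure $S'$ is a nonnegative combination of moves in $\cC$. Moreover, $\sum_j\|\mathcal E_j\|_1\le ma^m\exp(-m^{9/4})$. Let $U^\iota$ be the restriction of $\tilde U^\iota$ to light weights.

\emph{Step 1: the restriction removes very little.} We claim that
\begin{equation}\label{eq:rest}
\int(1+\|x\|)^m\,d(\tilde U^\iota-U^\iota)\le\exp(-m^{10}/2).
\end{equation}
A weight above $T$ can come only from some $\mathcal E_j$. By induction, the region $\|x\|>T$ therefore contributes at most $|\cC|(1+T)^m\exp(-m^{10})$.

For the region $\|x\|\le T$, fix a site in the first layer. Condition further on the site $\xi$ visited at the end of the first margin. The expectation in the definition of lightness becomes $\sum_\xi w_\xi\Phi_\xi$, with $\sum_\xi w_\xi=1$ and $w_\xi\le Ca^{-m_i^2}$. Different $\xi$ have different $b$-symbols, so they lead to disjoint families of children.

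Draw the children independently, each from one of its two measures $\Lambda_j^\iota$. The $\Phi_\xi$ are then independent. They have mean $1$ by balance. They lie in $[0,2]$ by lightness and the Markov property, since $(1+m_i^{-10})^{m_i^3}\le2$. By Hoeffding's inequality, the sum is within $m^{-10}/2$ of $1$ except with probability $2\exp(-cm^{-20}a^{\sqrt m})$.

Now replace the weights of one child by arbitrary weights at most $T$. At most one $\Phi_\xi$ changes, and it stays below $2T^{m_i}$. The sum changes by at most $Ca^{-m_i^2}T^{m_i}\le m^{-10}/2$. So the same probability bound controls the terms of $\tilde U^\iota$ that contain an $\mathcal E_j^\iota$. Sites in the last layer are treated in the same way, using the $u$-symbols and \eqref{eq:nu}. A union bound over at most $2a^m$ sites proves \eqref{eq:rest} for large $m_1$.

\emph{Step 2: restoring balance.} For each of the at most $(2a^2)^m$ sets $F$ lying on a path, put $\tau^\iota_F=\int\prod_{e\in F}(x_e-1)\,dU^\iota$. A product of balanced probability measures is balanced. So for $F\neq\emptyset$,
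\[
|\tau_F^\iota|\le T^m\sum_j\|\mathcal E_j\|_1+\exp(-m^{10}/2)\le\exp(-m^2).
\]
Every move annihilates multilinear polynomials. By \eqref{eq:tel} and \eqref{eq:rest}, for every $F$, including the empty set,
\begin{equation}\label{eq:tau}
|\tau_F^1-\tau_F^0|\le2\exp(-m^{10}/2).
\end{equation}
Note that $\tau_F^\iota=0$ unless all sites of $F$ are active. For such a nonempty $F$, define a law $\Theta_F^\pm$ as follows. Put $x_e=1$ off $F$ and $x_e=1+s_e/m$ on $F$, where the signs $s_e$ are uniform subject to $\prod_es_e=\pm1$. Under this law, the moment indexed by $F$ is $\pm m^{-|F|}$, and the moments indexed by other nonempty sets vanish. Its weights are light, since at most one $\Phi_\xi$ differs from $1$ and that one is at most $3$.

Add to $U^\iota$ the measure $\sum_{F\ne\emptyset}m^{|F|}|\tau_F^\iota|\,\Theta_F^{-\operatorname{sgn}\tau_F^\iota}$. The result is balanced and has mass at most $1+1/m$. Add a point mass at $x\equiv1$ to make the mass exactly $1+1/m$, and divide by $1+1/m$. This defines $\Lambda^\iota$.

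Put $S=S'/(1+1/m)$ and $\mathcal E=S-\Lambda^1+\Lambda^0$. The added measures depend on the numbers $\tau^\iota_F$ in a Lipschitz way. Thus \eqref{eq:rest} and \eqref{eq:tau} give
\[
\|\mathcal E\|_1\le C(2a^2m)^m\exp(-m^{10}/2)\le\exp(-m^9).
\]
The part of $\mathcal E$ on $\|x\|>T$ comes only from the $\mathcal E_j$, so its exponential moment is at most $\sum_j|\cC_j|\le|\cC|$. Finally, $\prod_i(1+1/m_i)\le2$, which keeps the coefficients above $\beta/2$. \hfill$\square$

\begin{proposition}\label{p:priors}
There are priors $\Pi^0,\Pi^1$ on positive weights and a constant $c_1>0$ such that, with $N=\lfloor c_1a^R/k\rfloor$,
\[
\Big\|\int Q_x^{\otimes N}\,d(\Pi^1-\Pi^0)\Big\|_1\le\frac CM,\qquad\int\mathcal D\,d(\Pi^1-\Pi^0)\ge ck.
\]
\end{proposition}
Proof: Let $\Pi^\iota$ be the product of the $\Lambda^\iota$ over all cells of level $I$. Telescope as in \eqref{eq:tel}. Up to an error of norm at most $kM\exp(-J^{9/8})\le1/M$, the measure $\Pi^1-\Pi^0$ is a nonnegative combination of moves, with total coefficient $\asymp ka^R$. In each move, all cells of level $I$ other than the cell $\cC$ of the moving site are light.

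Fix such a move at $e$, and write $z=x_e$. Then $Z(u)=Z_0(u)+z\zeta(u)$ with $\zeta\ge0$. We claim that
\begin{equation}\label{eq:flow}
\sum_u\nu(u)\zeta(u)\asymp a^{-R},\qquad\zeta(u)\le a^{-J/3},\qquad Z_0(u)=1+o(1).
\end{equation}
The first sum is the base probability of $e$, multiplied by the conditional expectations of the products of the weights before and after $e$. Going away from $e$ in either direction, a path crosses at most $m_i^3$ light siblings at each level $i<I$. It then crosses at most $J\le m_I^8$ light cells of level $I$. By the Markov property, both expectations lie in $[1/2,2]$.

For the other two claims, first set all weights in $\cC$ to $1$. Then $Z(u)=1+o(1)$. Let $g$ be a site in the first layer $t$ of $\cC$. The product of the weights before $g$ has conditional mean at most $2$. Given $g$, it depends only on $u_{J/2}\dots u_{t-1}$. By \eqref{eq:nu}, it is therefore at most $Ca^{t-J/2}$ on every path. Given $u$, the site $g$ has base probability at most $a^{-t}$. Hence the paths through $\cC$ contribute at most $Ca^{m_I-J/2}$ to $Z(u)$. Restoring the weights of $\cC\setminus\{e\}$ multiplies this by at most $m_I^{50m_I}=e^{o(k)}$. This proves \eqref{eq:flow}.

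Let $B=1+p^2$. By \eqref{eq:flow}, $Q_x$ is analytic in $z$ on the disc $|z|\le2B$. There,
\[
\|Q_x\|_1\le\sum_u\nu(u)\frac{Z_0(u)+|z|\zeta(u)}{Z_0(u)-|z|\zeta(u)}\le1+CBa^{-R}.
\]
For small $c_1$ we get $\|Q_x^{\otimes N}\|_1\le e^{p/10}$. By Cauchy's estimates, on $[0,B]$ the function $Q_x^{\otimes N}$ is within $Ce^{p/10}2^{-p/2}\le M^{-10}$ of its Taylor polynomial of degree $\lfloor p/2\rfloor$. Its integral against $\sigma$ thus has norm at most $CM^{-10}$. Summing over the moves gives the first assertion.

Next, $\mathcal D=E_{Q_x}\ln W-E_\nu\ln Z$, so
\[
\mathcal D=z\ln z\sum_u\frac{\nu(u)\zeta(u)}{Z_0(u)+z\zeta(u)}+\mathcal A(z),
\]
where $\mathcal A$ is analytic and bounded by $Ck\ln k$ on the same disc. As before, $|\int\mathcal A\,d\sigma|\le M^{-10}$. On $[0,B]$, the sum over $u$ equals its value at $z=0$, which is $\asymp a^{-R}$, up to a relative error $O(Ba^{-J/3})$. Proposition~\ref{p:sigma} gives $\int\mathcal D\,d\sigma\ge ca^{-R}$. Summing over the moves, and using $0\le\mathcal D\le J\ln a$ for the error, gives the second assertion. \hfill$\square$

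\section{Proof of Theorem 1}\label{app:upper}
Write $\rho=\rho(n,D)$. Take $c_0$ small enough that $C_0^{L_*}\le M^{0.1}$.

\subsubsection*{Reduction to Poisson counts}
By \eqref{eq:mix}, we may couple the four parts, and the segments in the first two parts, with independent stationary copies. The coupling fails with probability $O(n^{-4})$. In part~3, the symbols following the successive visits to the contexts can be read from independent i.i.d.\ sequences, one for each context \cite{Billingsley}.

By Bernstein's inequality over segments, outside probability $O(n^{-3})$ we have $|q(v)-\pi(v)|\le1/(8\ell)$ for all $v$. The same holds for the frequencies in part~3, as one sees by treating its odd and even stretches of length $\ell$ separately. So, outside probability $O(n^{-3})$, no Poisson number exceeds the available data. Since $\hat D$ is bounded, these events add only $O(n^{-3})$ to the error. We therefore work in the ideal model with an unlimited supply of segments and symbols.

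Condition on part~1, and assume that $q$ has the accuracy above. The sample of each context $v$ has independent Poisson counts with means $\mu_vP_v(b)$. For frequent $v$, $\mu_v=n_0q(v)\asymp n\pi(v)$. For the other contexts, $\pi(v)\le1/\ell$ and $\mu_v=(n_0/\ell)P(Y>0)$. Proposition~\ref{p:visits} and $P(Y>0)\ge(EY)^2/EY^2$ give
\begin{equation}\label{eq:mu}
\mu_v\ge cn\pi(v)\ \text{ for regular }v,\qquad cn\pi(v)/k\le\mu_v\le n\ \text{ for all }v.
\end{equation}

\subsubsection*{Fixed strengths}
Let $\tilde D$ be the average of step~3 for any strengths $L_v\in[1,L_*]$ determined by part~1. Put $f_v=\sum_bP_v(b)\psi_{v,b}$. Given the samples, $\tilde D$ has mean $\sum_v\pi(v)f_v$. By Proposition~\ref{p:score}(i) and \eqref{eq:mu},
\begin{equation}\label{eq:B}
0\le D-E\tilde D\le\min\Big\{D,\ \frac Cn\Big(\sum_v\frac{D_v}{L_v}+kM^{1/4}\Big)\Big\}.
\end{equation}

Given the samples, the terms $\psi_{V_t,X_{t+1}}-f_{V_t}$ are martingale differences. For the terms $f_{V_t}$, use Ibragimov's inequality $|\operatorname{Cov}(f_{V_0},f_{V_t})|\le2\varphi_t^{1/2}Ef_{V_0}^2$ \cite{Ibragimov}, where $\varphi_t$ is the right side of \eqref{eq:mix}. The variance given the samples is then at most
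\[
\frac Cn\sum_v\pi(v)\big(|\psi_v|^2+kf_v^2\big),
\]
whose expectation is bounded by Proposition~\ref{p:score}(ii).

To bound the variance of $\sum_v\pi(v)f_v$, use Proposition~\ref{p:score}(iii). The linear terms of different contexts are uncorrelated. For frequent contexts this holds by independence. For the others, the contributions of one segment are martingale differences at distinct times. The total variance of the linear terms is at most $C\sum_v\pi(v)^2D_v/\mu_v\le CkD/n$.

The remainders satisfy
\[
\Var\Big(\sum_v\pi(v)\mathcal R_v\Big)\le\ell\sum_v\pi(v)^2E\mathcal R_v^2.
\]
To see this, note that the numbers of kept segments equal to each possible path are independent Poisson variables. Each of them affects at most $\ell$ contexts. So at most $\ell$ contexts contribute to any nonconstant term of the orthogonal decomposition in these variables \cite{ES}, and Cauchy--Schwarz applies to each term. The samples of frequent contexts are independent of all the others.

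Collecting these bounds and using \eqref{eq:mu},
\[
\Var\tilde D\le\frac{CkD}n+\frac C{n^2}\Big(\sum_vC_0^{L_v}+kM^{0.35}+\ell^5M^{0.1}\sum_vD_v\Big).
\]
By Proposition~\ref{p:rare}, the last term in the bracket is at most $C\ell^6M^{1.1}D$. This is $O(DM^{1.2})$ for $n\le M^2$ and $O(Dn)$ for $n>M^2$. Moreover, $DM^{1.2}/n^2\le C\rho^2$. Indeed, $\rho^2\ge DM^{3/2}/n^2$ when $D\le1/k$, and $\rho\ge M/(nk)$ otherwise. Therefore
\begin{equation}\label{eq:V}
\Var\tilde D\le C\rho^2+\frac C{n^2}\sum_vC_0^{L_v}.
\end{equation}

\subsubsection*{The chosen strengths}
For $n\ge M$, we claim that the strengths of step~1 satisfy
\begin{equation}\label{eq:L}
E\sum_vC_0^{L_v}\le C(M+DM^{1.2}),\qquad E\sum_v\frac{D_v}{L_v}\le C(DM+\sqrt M).
\end{equation}
Only $O(kM^{1/4})$ contexts have an irregular suffix $v^{(j)}$ with $j\le j_0$. Their contribution is within both bounds, so we consider the other contexts.

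For $u=v^{(j)}$, Proposition~\ref{p:visits} gives $\Var q(u)\le C\pi(u)(1+\ell\pi(u))/n$. A compound Poisson variable $q$ with nonnegative jumps satisfies $P(q\le Eq/2)\le\exp(-(Eq)^2/(8\Var q))$. This bound and Chebyshev's inequality give
\begin{align*}
P(j\text{ is flagged for }v)&\le\exp(-ca^j)&&\text{if }r_j(v)\ge1/2,\\
P(j\text{ is not flagged for }v)&\le Ca^{-j}&&\text{if }r_j(v)\le1/8.
\end{align*}
If $r_j(v)\ge1/2$ for all $j\le j_0$, then $EC_0^{L_v}\le C$ provided $c_0$ is small. At most $Ck^2DM$ contexts remain, and each contributes at most $M^{0.1}$. This proves the first bound of \eqref{eq:L}.

For the second, the contexts with $r_0(v)\ge1/16$ contribute at most $CDM$. For any other $v$, let $j\ge1$ be the first index at most $j_0$ with $r_j(v)>1/8$. Considering the flag at $j-1$ gives $E(1/L_v)\le Ca^{-j}$. By Proposition~\ref{p:rare}, at most $CjDM$ contexts have this index, and $\sum_jja^{-j}<\infty$. If there is no such index, then $E(1/L_v)\le C/k$, and there are at most $CkDM$ such contexts. This proves \eqref{eq:L}.

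\subsubsection*{Combining the two averages}
By \eqref{eq:B}, both $\hat D'$ and $\hat D''$ are biased downwards, given part~1. By \eqref{eq:B}--\eqref{eq:L}, the mean absolute fluctuation of $\hat D'$ is at most $C\rho$, and its mean bias is at most $C(DM+\sqrt M)/n$. This also holds for $n<M$, where $L_v=1$ and the bias is at most $D\le DM/n$.

By Proposition~\ref{p:rare}, the bias of $\hat D''$ is at most $C\rho$. Its variance $s^2$ is at most $C\rho^2+CM^{1.1}/n^2$. With $\theta=M/(nk)$,
\[
E(\hat D''-\theta-D)_+\le\min\{s,s^2/\theta\}\le C\rho+CkM^{0.1}/n\le C\rho.
\]
Hence $E(\hat D-D)_+\le C\rho$. To bound $E(D-\hat D)_+$, use $\hat D'$ when $D\le1/k$. When $D>1/k$, use $\hat D''-\theta$ and note that $\theta\le\rho$. \hfill$\square$

\subsubsection*{Proof of Remark 1}
Use a Poisson$(n/2)$ number of the draws; the probability that this exceeds $n$ is negligible after clipping to $[0,\ln M]$. The counts $N_w$ are independent Poisson variables whose means $\mu_w$ have average $\bar\mu=n/(2M)$. With $L=L_*$ and $F$ as in Proposition~\ref{p:score}, take
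\[
\frac2n\sum_w\Big[\sum_{i<N_w}\Gamma_L(i)-\int_0^{\bar\mu}F(y)\,dy-F(\bar\mu)(N_w-\bar\mu)\Big].
\]
The bracket has mean $\int_{\bar\mu}^{\mu_w}(\mu_w-y)F'(y)dy$. Since $\sum_w\phi(\mu_w/\bar\mu)=MD$, inequality \eqref{eq:bias} bounds the bias by $CMD/(nk)$. As in \eqref{eq:charlier}, the variance of the bracket is at most
\[
\mu_w\ln^2(\mu_w/\bar\mu)+C^L\le Ck\bar\mu\,\phi(\mu_w/\bar\mu)+M^{0.1}
\]
for small $c_0$. Summing over $w$ completes the proof. \hfill$\square$

\section{Proof of Theorem 2}\label{app:lower}
The upper bound follows from Theorem~\ref{thm:upper} and the estimator $0$, because $\rho(n,\Delta)\ge c\Delta$ for $n<M/k$. For the lower bound we give one family of sources for each term of \eqref{eq:rho}. In each family, the laws of $V_{4k}$ from all starting contexts will have a common component of mass at least $c(a)$. The family then lies in $\cM$ for $K\ge K_0(a)$.

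\subsubsection*{The third term}
Let $d_0=\lceil\log_ak\rceil+4$ and $s=\min\{1/2,c_2M/(nk)\}$, where $c_2$ is a small constant. Let $d$ be the least integer with $d\ge d_0$ and $a^{-d}(1+sk)\ln a\le\Delta$. Then $d\le4k/5$ and
\begin{equation}\label{eq:gap}
ska^{-d}\asymp\min\Big\{\Delta,\ \frac{\Delta M}n,\ \frac M{nk}\Big\}.
\end{equation}
Put $R=k-d-4$. Let $\nu$ be uniform on the words $u\in A^R$ for which $1u1$ contains neither $0^{d_0}$ nor $1^{d_0}$. Condition \eqref{eq:nu} holds because a fraction at least $c$ of the completions of any admissible suffix are admissible. To see this, fix one symbol at each end of the missing part so as to break the adjacent runs, and apply a union bound over the possible runs.

\emph{The source.} Call a context \emph{clean} if it equals $01u10^d$ with $\nu(u)>0$. Given weights $x$, the source alternates between idle periods and excursions.
\begin{itemize}
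\item When idle with fewer than $d$ trailing zeros, it emits a uniform symbol.
\item When idle with $d$ trailing zeros, it emits $0$ with probability $s$ if the context is clean, and with probability $0$ otherwise. The remaining probability is spread evenly over the nonzero symbols.
\item This additional $0$ starts an excursion. The source emits $1$, then $b\sim Q_x(\cdot\mid u)$, then $1^{d_0}$, and becomes idle again.
\end{itemize}

\emph{Its order is $k-1$.} An excursion is in progress exactly when the first occurrence of $0^{d+1}$ in the context is followed by at most $J+d_0$ symbols, and this number gives the phase. Indeed, the run that starts an excursion is the first such occurrence for as long as it remains in the context. Other occurrences can lie only inside $b$. When the starting run leaves the context, they are followed by at least $R+2-J>J+d_0$ symbols. Finally, the conditional law of $b_t$ depends only on $u_t\dots u_R$ and $b_1\dots b_{t-1}$. By the choice of $R$, these symbols are in the context.

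\emph{It mixes.} At any time after $k$, the probability of being idle with at least $d-1$ trailing zeros is at most $a^{1-d}$. An excursion lasts fewer than $k$ steps. So, from any start, at time $2k$ the source is idle with fewer than $d-1$ trailing zeros with probability at least $1-ka^{1-d}\ge7/8$. From there, each context that starts with $1$ and avoids $0^d$ is produced next with probability $a^{1-k}$. Such contexts form a fixed fraction of all contexts, which gives the common component. Each clean context is produced with the same probability. Hence the stationary rate $\lambda$ of excursions satisfies $csa^{-d}\le\lambda\le sa^{-d}$.

\emph{It reduces to independent pairs.} A clean context starts with $0$ and avoids $1^{d_0}$, so it cannot overlap the previous excursion. The cycles between the ends of excursions are therefore i.i.d. The symbols of $u$ are all emitted with probability $1/a$. So the pair $(u,b)$ of a cycle has law $Q_x$ and is independent of the length and the other symbols of that cycle, whose law does not involve $x$. In particular, $\lambda$ does not depend on $x$, and
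\[
D=D_0+\lambda\mathcal D(x)\le a^{-d}(1+sk)\ln a\le\Delta,
\]
where $D_0$ does not depend on $x$.

The expected number of cycles meeting the window is at most $1+n\lambda\le1+c_2a^{R+4}/k$. By Markov's inequality, the window can be simulated from the $N$ pairs of Proposition~\ref{p:priors}, outside probability $O(c_2/c_1)+o(1)$. Thus the two mixtures of the law of the window are within $O(c_2/c_1)+o(1)$ in total variation.

All deficits of the family lie in an interval of length $w=\lambda J\ln a$. Their two prior means differ by at least $c_3w$, where $c_3$ does not depend on $c_2$. Clip a given estimator to this interval, which does not increase its error. For small $c_2$, its means under the two mixtures differ by at most $c_3w/2$. Its mean absolute error is then at least $c_3w/4$ for some source of the family. For that source, the error is at least $c_3w/8$ with probability at least $c_3/8$. By \eqref{eq:gap}, this is the required bound for the third term.

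\subsubsection*{The first term}
For $n<M$, the quantity $\min\{\Delta,\sqrt M/n\}$ is dominated by \eqref{eq:gap}. Let $n\ge M$ and $\delta^2=c\min\{\Delta,\sqrt M/n\}$. We adapt the random perturbation of \cite{Paninski}. Put $\omega(0)=1$, $\omega(1)=-1$, and $\omega=0$ on the other residues modulo $a$. For independent uniform signs $z_y$, $y\in A^{k-2}$, set
\[
P_{b'y}(b)=\frac{1+\delta z_y\,\omega(b-b')}a,\qquad b,b'\in A.
\]
The stationary law of the contexts is uniform. The deficit is $\asymp\delta^2$ and does not depend on the signs. The mixing condition holds because $k\delta\to0$.

We compare the uniform source with this mixture. Let $N_y$ be the number of transitions in the window whose context ends with $y$. Let $S_{y,i}$ be the sum of the first $i$ values of $\omega(b-b')$ observed at $y$. After these observations, the posterior mean of $z_y$ is $\tanh(S_{y,i}\operatorname{artanh}\delta)$. By the chain rule, the relative entropy of the uniform law with respect to the mixture is at most
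\[
C\delta^4\sum_yE\sum_{i<N_y}S_{y,i}^2\le C\delta^4\sum_y\sum_i i\,P(N_y>i)^{1/2}.
\]
Here the expectations are under the uniform source, and we used $ES_{y,i}^4\le3i^2$. Given any past, the expected number of further visits to $y$ is at most $2+a^2n/M\le Cn/M$. Successive conditioning gives $EN_y^6\le C(n/M)^6$. The relative entropy is thus at most $C\delta^4n^2/M$, which is small. Pinsker's inequality and Le Cam's two-point argument give an error of order $\delta^2$ with probability at least $1/4$.

\subsubsection*{The second term}
Let $j$ be the least integer with $a^j\ge8k$ and $ka^{-j}\ln a\le\Delta$. Then $j\le4k/5$ and $ka^{-j}\asymp\Delta$. Put $m=\lfloor k/8\rfloor$. For $\theta\in[1/3,2/3]$, after exactly $i$ trailing zeros emit $0$ with probability
\[
1/a\ \ (i<j),\qquad\theta\ \ (i=j),\qquad1\ \ (j<i<j+m),\qquad0\ \ (i=j+m),
\]
and otherwise emit a uniform nonzero symbol. This source has order at most $k-1$ and renews at each nonzero symbol. From any start, the symbol at time $2k+1$ is nonzero with probability at least $1/4$. This gives the common component.

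By the renewal-reward formula,
\[
D(\theta)=\frac{a^{-j}\,(\theta m\ln a+g(\theta))}{\sum_{i=0}^ja^{-i}+\theta ma^{-j}}\le\Delta,
\]
where $g$ and $g'$ are bounded. Since $ma^{-j}\le1/64$, we have $D'(\theta)\asymp\Delta$. Consider the chain of the numbers of trailing zeros. Changing $\theta$ by $\delta$ costs relative entropy at most $C\delta^2$ for its initial state and $Cna^{-j}\delta^2$ for its transitions. Take $\delta=c\min\{1,\sqrt{a^j/n}\}$. The two-point argument gives an error of order $\min\{\Delta,\sqrt{k\Delta/n}\}$ with probability at least $1/4$.

The largest of the three bounds is of order $\min\{\Delta,\rho(n,\Delta)\}$. \hfill$\square$

\section{Proofs of Theorems 3 and 4}\label{app:test}
\subsubsection*{Theorem 3}
By Theorem~\ref{thm:upper}, with probability at least $1-\alpha$ both errors satisfy $|\hat D_i-D_i|\le B\rho(n,D_i)$, where $B=\max\{1,2C/\alpha\}$. For $n\ge4BM$, the right side is at most $D_i/2+2B^2\sqrt M/n$. So each of $D_i$ and $\hat D_i$ is at most twice the other plus $4B^2\sqrt M/n$. The function $\rho(n,\cdot)$ is increasing and concave, and $\rho(n,\sqrt M/n)\le3\sqrt M/n$. Therefore $\rho(n,\hat D_i)$ and $\rho(n,D_i)$ agree up to a factor depending only on $B$. On this event, both assertions hold for suitable $C_\alpha$ and $C'_\alpha$. \hfill$\square$

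\subsubsection*{Theorem 4}
If $n$ is a large multiple of the right side of \eqref{eq:window}, then $n\ge M/k$. By Theorem~\ref{thm:upper}, both errors are then below $\varepsilon/4$ with probability at least $2/3$. It suffices to reject when $|\hat D_1-\hat D_2|>3\varepsilon/2$.

Conversely, let $n'$ be the largest integer with $\rho(n',\Delta)\ge3\varepsilon/c_*$. It has the order of the right side of \eqref{eq:window}, and $n'\ge M/k$ because $\varepsilon\le c\Delta$. By Theorem~\ref{thm:lower}, every estimator on $n'$ symbols has error at least $3\varepsilon$ with probability at least $c_*$ for some source in $\cM(\Delta)$. By Theorem~\ref{thm:upper}, there is a constant $B$ such that $|\hat D-D|\le B\varepsilon$ outside probability $c_*/4$.

Suppose that a test on windows of length $n$ resolves $\varepsilon$, and that $Q(n+Gk)\le n'$ for large constants $Q$ and $G$. Extract $Q$ windows of length $n$ from the $n'$ symbols, with gaps $Gk$. For each multiple of $\varepsilon$ in $[0,\Delta]$, choose an i.i.d.\ source with that deficit. Compare each of the $Q$ windows with a fresh simulated window of this source, and take the majority decision. Output an accepted multiple within $(B+1)\varepsilon$ of $\hat D$, or $0$ if there is none.

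When $|\hat D-D|\le B\varepsilon$, only the $O(B)$ multiples within $(2B+1)\varepsilon$ of $D$ matter. Choose first $Q$ and then $G$ large. By Hoeffding's inequality and \eqref{eq:mix}, outside probability $c_*/4$ those within $\varepsilon$ of $D$ are accepted and those at distance at least $2\varepsilon$ are rejected. The output is then within $2\varepsilon$ of $D$ outside probability $c_*/2$, a contradiction. Hence $n>n'/Q-Gk\ge cn'$. \hfill$\square$
\end{appendices}

\end{document}
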